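\documentclass[conference,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\artanh}{artanh}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PB}{P_{\rm B}}
\newcommand{\Pb}{P_{\rm b}}
\newcommand{\Esp}{E_{\rm sp}}

\title{From the bit-MAP threshold to error exponents:\\ linear codes and Reed-Muller codes on BMS channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reed-Muller (RM) codes are now known to achieve capacity on binary memoryless symmetric (BMS) channels, under both bit-MAP and block-MAP decoding. A threshold describes typical noise, and it seems to say little about error exponents. We show that, for binary linear codes, it gives sharp bounds on them. For every such code, every BMS channel and every $\rho>0$, the R\'enyi equivocation of order $1/(1+\rho)$ is at most the Shannon equivocation on the binary symmetric channel (BSC) of capacity $E_0(\rho)/\rho$, where $E_0$ is Gallager's function. Inequalities of this type were available for $\rho\ge1$, that is, up to the cutoff rate. The range $0<\rho<1$ reaches capacity.

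Consider now a BMS channel that is neither perfect nor useless, and a limiting rate in $(0,1)$. Every sequence of linear codes that achieves capacity on the BSC under bit-MAP decoding meets the sphere-packing exponent on this channel, once the list size exceeds an explicit exponential in the length $N$. For RM codes we determine the error exponent at every exponential list size. We also show that, below capacity, their block-MAP error probability is asymptotic to the minimum-distance term of the union bound, and their bit-MAP error probability is asymptotic to $d/N$ times this term, where $d$ is the minimum distance.
\end{abstract}

\begin{IEEEkeywords}
RM codes, bit-MAP threshold, error exponent, list decoding, R\'enyi entropy.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

The Reed-Muller code RM$(n,v)$ consists of the evaluations on $\mathbb F_2^n$ of the polynomials of degree at most $v$. Its length is $N=2^n$ and its minimum distance is $d=2^{n-v}$. If the rate converges to a limit in $(0,1)$, then $v=n/2+O(\sqrt n)$ and $d=N^{1/2+o(1)}$.

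The thresholds of these codes are well understood. They achieve capacity on the binary erasure channel (BEC) \cite{KKMPSU}. On a general BMS channel, Kudekar, Kumar, Mondelli, Pfister and Urbanke \cite{KKMPU} showed that a polynomially small bit-MAP error probability forces the block-MAP error probability to vanish. Reeves and Pfister \cite{RP} then proved that RM codes achieve capacity under bit-MAP decoding, and Abbe and Sandon \cite{AS} did so under block-MAP decoding; see also \cite{Pfister}. On the BEC, the optimal scaling exponent was recently established as well \cite{HKMUscaling}.

Less is known about how unlikely a failure is, a question taken up in \cite[Remark 8]{KKMPU}. Below the threshold, isoperimetry gives a block error probability $2^{-\Omega(d)}$ on the BSC \cite{TZ}, without the sharp constant. For random codes, questions of this kind are answered by Gallager's function $E_0(\rho)$ \cite{Gallager}. It gives the error exponent of list decoding \cite{SGB}, and the $\rho$-th moment of the rank of the transmitted codeword stays bounded up to the rate $E_0(\rho)/\rho$ \cite{Arikan}. This rate is the cutoff rate for $\rho=1$, and it tends to capacity as $\rho\to0$.

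For structured codes, the sharp tools of which we are aware start from the BEC. Samorodnitsky's inequality \cite{Sam}, extended to real orders by Abawonse, H\k{a}z{\l}a and O'Donnell \cite{AHO}, covers $\rho\ge1$ on the BSC. It was applied to decoding in \cite{HSS} and to smoothing in \cite{PB}. Hassani, Kudekar, Mondelli and Urbanke \cite{HKMUbhat} proved that, for $\rho\le 1$, a channel with Bhattacharyya parameter $z$ is no worse than the BEC$(z)$. They also constructed linear codes of rate $R$ that achieve capacity on the BEC and fail whenever $z\ge1-R$. Hence erasure performance alone cannot give results up to capacity.

In this paper we start from the BSC instead. We prove that the Shannon equivocation of any linear code on the BSC bounds its R\'enyi equivocation on every BMS channel, with no loss in rate, for all $\rho>0$. The new range is $0<\rho<1$, and it rests on a counterpart of Mrs.~Gerber's lemma \cite{WZ} that compares two different orders. Vanishing bit error on the BSC is thereby turned into exponential bounds on the list error. For RM codes these bounds are exact. They also lead to the exact asymptotics of the two error probabilities compared in \cite{KKMPU}.

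Section \ref{sec:main} states the results and derives them from a few lemmas. Section \ref{sec:proofs} proves the lemmas and gives some extensions. Section \ref{sec:concl} closes with what remains open.

\section{Main Results}\label{sec:main}

We begin with notation. We write $\log$ for $\log_2$, $h$ for the binary entropy function, and $a_+=\max(a,0)$. A BMS channel $W$ is described by a symmetric probability measure $\nu$ on $[-1,1]$: on input $x\in\mathbb F_2$, the output has density $W(y\mid x)=1+(-1)^xy$ with respect to $\nu$. Given $|y|$, the channel is a BSC with crossover probability $(1-|y|)/2$. Its capacity is $I(W)$ and its Bhattacharyya parameter is $z=\int\sqrt{1-y^2}\,d\nu$. Throughout, $W$ is fixed and $z\in(0,1)$.

For $\rho\ge0$ we always write $q=1+\rho$. Gallager's function and the sphere-packing exponent are
\[
E_0(\rho)=-\log\int\Big(\tfrac12W(y\mid0)^{1/q}+\tfrac12W(y\mid1)^{1/q}\Big)^{q}d\nu,
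\qquad
\Esp(R)=\sup_{\rho\ge0}\,[E_0(\rho)-\rho R].
\]
The function $E_0$ is smooth, increasing, strictly concave and bounded, with $E_0(0)=0$ and $E_0'(0)=I(W)$ \cite[Ch.~5]{Gallager}.

Let $X$ be uniform on a binary linear code $\C$ of length $N$, and let $Y$ be the channel output. We consider three decoders:
\begin{itemize}
\item The \emph{bit-MAP decoder}, with bit error probability $\Pb$, averaged over the positions.
\item The \emph{block-MAP decoder}, with block error probability $\PB$.
\item The \emph{list decoder}, which outputs the $L$ most likely codewords and misses $X$ with probability $P_L$.
\end{itemize}
The \emph{rank} $G$ is the number of $x\in\C$ with $W(Y\mid x)\ge W(Y\mid X)$. Set $H(\C,W)=H(X\mid Y)$ and, for $\rho>0$,
\[
H_\rho(\C,W)=\frac1\rho\log\E\bigg[\bigg(\sum_{x\in\C}\Big(\frac{W(Y\mid x)}{W(Y\mid X)}\Big)^{1/q}\bigg)^{\rho}\,\bigg].
\]
This is Arimoto's conditional R\'enyi entropy of order $1/q$ \cite{Arimoto}. The inner sum is at least $G$, so
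\begin{equation}\label{eq:markov}
L^\rho P_L\le L^\rho\,\mathbb P(G>L)\le\E[G^\rho]\le2^{\rho H_\rho(\C,W)}.
\end{equation}

\begin{theorem}[From Shannon to R\'enyi]\label{th:compare}
Let $\C$ be a binary linear code, $W$ a BMS channel, and $\rho>0$. Let $W^*$ be the BSC of capacity $E_0(\rho)/\rho$. Then
\[
H_\rho(\C,W)\le H(\C,W^*).
\]
\end{theorem}

Equality holds for $\C=\mathbb F_2^N$, so the capacity of $W^*$ cannot be increased.

To state the consequences, fix $R\in(0,1)$. If $R<I(W)$, let $\rho^*>0$ solve $E_0(\rho^*)=\rho^*R$. Otherwise, let $\rho^*=0$. Set $\lambda^*=R-E_0'(\rho^*)$ and, for $\lambda\in(0,R)$,
\begin{equation}\label{eq:E}
E(\lambda)=\max_{\rho\ge\rho^*}\,[E_0(\rho)-\rho(R-\lambda)]=
\begin{cases}\rho^*\lambda,&\lambda\le\lambda^*,\\ \Esp(R-\lambda),&\lambda\ge\lambda^*.\end{cases}
\end{equation}

\begin{theorem}[From bit-MAP to error exponents]\label{th:general}
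Consider binary linear codes with $N\to\infty$ and rate converging to $R\in(0,1)$. Assume that $\Pb\to0$ on every BSC of capacity larger than $R$. Then the following hold on $W$.
\begin{enumerate}
\item[(a)] For every $\rho>0$, $\frac1N\log\E[G^\rho]\to(\rho R-E_0(\rho))_+$.
\item[(b)] If $\frac1N\log L\to\lambda\in(0,R)$, then $\liminf-\frac1N\log P_L\ge E(\lambda)$.
\item[(c)] If in addition $\lambda\ge\lambda^*$ or $R\ge I(W)$, then $-\frac1N\log P_L\to\Esp(R-\lambda)$. No sequence of binary codes with this rate and list size has a larger exponent.
\end{enumerate}
\end{theorem}

\begin{theorem}[List decoding of RM codes]\label{th:list}
Consider RM$(n,v_n)$ codes with $n\to\infty$ and rate converging to $R\in(0,1)$, transmitted over $W$.
\begin{enumerate}
\item[(a)] If $\frac1N\log L\to\lambda\in(0,R)$, then $-\frac1N\log P_L\to E(\lambda)$.
\item[(b)] Let $R<I(W)$. Then $\E[G^\rho]\to1$ for every $\rho\in(0,\rho^*)$. Furthermore, $P_L=L^{-\rho^*+o(1)}$ whenever $\log L=o(N)$ and $\log L\ge N2^{-o(\sqrt n)}$.
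\end{enumerate}
\end{theorem}

\begin{remark}[The two regimes]
The number $\rho^*$ is the Pareto exponent of sequential decoding \cite{JB}. It appears here for a similar reason: for $\lambda<\lambda^*$, the optimal exponent is realized by atypical noise on a fraction $\lambda/\lambda^*$ of the block, arranged as a union of affine subspaces. For example, at rate $1/2$ on the BSC$(0.07)$ one has $\rho^*\approx0.50$ and $\lambda^*\approx0.11$. Here $z>1-R$, so this case is out of reach of erasure comparisons.
\end{remark}

The last result concerns a single estimate. Let $c_w$ be the number of codewords of weight $w$; for RM codes, $c_d$ is the number of affine subspaces of $\mathbb F_2^n$ of dimension $n-v$ \cite{MS}. Let $P_2(w)$ be the MAP error probability of the repetition code of length $w$ on $W$. Then $P_2(w)\le z^w$ and $P_2(w)=z^{w+o(w)}$ \cite{Chernoff}.

\begin{theorem}[Bit-MAP and block-MAP errors of RM codes]\label{th:exact}
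Consider RM$(n,v_n)$ codes with $n\to\infty$ and rate converging to $R\in(0,I(W))$, transmitted over $W$. Then
\[
\PB=c_dP_2(d)\big(1+O(2^{-\Omega(d)})\big),\qquad
\Pb=\frac dN\,c_dP_2(d)\big(1+O(2^{-\Omega(d)})\big).
\]
\end{theorem}

To prove Theorem \ref{th:compare}, we let each position have its own channel. Let $F(t_1,\dots,t_N)=H(X\mid Y)$ when position $i$ is sent over the BSC of capacity $1-t_i$. As a function of $t_i$, this is a constant plus $t_i-\E\,h(a*h^{-1}(t_i))$, where $a$ is the posterior probability of $X_i=1$ given the other outputs and $a*p=a(1-p)+p(1-a)$. Mrs.~Gerber's lemma \cite{WZ} states that $t\mapsto h(a*h^{-1}(t))$ is convex. This map is also nondecreasing, and so is $F$, by degradation. Hence
\begin{equation}\label{eq:F}
F\text{ is concave in each variable, with slopes in }[0,1].
\end{equation}
Let $F^{\rm e}(t_1,\dots,t_N)$ be the equivocation when position $i$ is sent over the BEC$(t_i)$. It is the multilinear function that agrees with $F$ on $\{0,1\}^N$, so $F^{\rm e}\le F$ by \eqref{eq:F}.

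Next, let $\Phi(p_1,\dots,p_N)$ be the value of $H_\rho$ when position $i$ is sent over the BSC$(p_i)$, $p_i\in[0,1/2]$. Write $\pi=\prod_i\pi_i$ for the law of the noise. The definition of $H_\rho$ gives
\begin{equation}\label{eq:Phi}
2^{\rho\Phi}=\sum_{K\in\mathbb F_2^N/\C}m(K)^q,\qquad m(K)=\sum_{u\in K}\pi(u)^{1/q}.
\end{equation}
For one uncoded bit, $\Phi$ equals
\[
t(p)=\frac q\rho\log\big(p^{1/q}+(1-p)^{1/q}\big).
\]

The core of the paper is the next lemma. Minimizing its left side over the channel gives the Augustin information of order $1/q$ \cite{Csiszar}.

\begin{lemma}[One bit]\label{lm:onebit}
Let $0<\rho\le1$ and $0<p<1/2$. Let $(X,U)$ be any pair of random bits, possibly dependent. Let $U^*$ be a bit independent of $X$ with entropy $t(p)$. Then
\[
I(X;X+U)+\frac1\rho\,\E\,D\big(P_{U\mid X}\,\|\,{\rm Ber}(p)\big)\ge I(X;X+U^*).
\]
\end{lemma}

For $\rho\ge1$ we use a form of the inequality of \cite{Sam,AHO}, of which we include a short proof.

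\begin{lemma}[Below the cutoff rate]\label{lm:large}
If $\rho\ge1$, then $\Phi(p_1,\dots,p_N)\le F^{\rm e}(t(p_1),\dots,t(p_N))$.
\end{lemma}

The converse bounds rely on the sphere-packing bound for list decoding \cite{SGB}, in the following form.

\begin{lemma}[Sphere packing]\label{lm:sp}
Fix $\rho,\gamma>0$. Consider binary codes of length $s\to\infty$ with $2^j$ codewords, and list sizes with $j-\log L\ge s(E_0'(\rho)+\gamma)$. Then
$-\log P_L\le s\,(E_0(\rho)-\rho E_0'(\rho)+o(1))$.
\end{lemma}

Two more lemmas are needed for Theorem \ref{th:exact}. The first complements \cite[Lemma 4]{KKMPU}, which disposes of small distances. Its proof uses Theorem \ref{th:list}.

\begin{lemma}[Large distances]\label{lm:far}
Under the hypotheses of Theorem \ref{th:exact}, there is $\kappa>0$ with the following property. For all large $n$ and all $w\ge d$, some randomized decoder outputs a codeword that is within distance $w$ of $X$, except with probability $2^{-\kappa w}$.
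\end{lemma}

\begin{lemma}[Nearest neighbors]\label{lm:near}
There is $z_1<z$, depending only on $W$, such that every binary linear code of minimum distance $d$ satisfies
\[
\PB\ge c_dP_2(d)-c_d^2z_1^d,\qquad \Pb\ge\frac dN\,c_dP_2(d)-c_d^2z_1^d.
\]
\end{lemma}

Finally, we quote three facts on RM codes.
\begin{enumerate}
\item[(F1)] If the rate converges to $R\in(0,1)$, then $N\PB\to0$ on every BSC of capacity larger than $R$ \cite[Theorem 1.1]{Pfister}. This also follows from \cite{AS} and \cite{TZ}.
\item[(F2)] No weight lies strictly between $d$ and $3d/2$ \cite{KT}.
\item[(F3)] For $1\le\ell\le v-1$, the logarithm of the number of codewords of weight at most $2^{n-\ell-1}$ is at most
$c(v+2)^2\big(n\ell+\sum_{i=0}^{v-\ell}\binom{n-\ell}{i}\big)$, where $c$ is a universal constant. This is \cite[Lemma 5]{KKMPU} with $\varepsilon=1/2$, which refines \cite{KLP}.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{th:compare}]
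We first show that
\begin{equation}\label{eq:bsc}
\Phi(p_1,\dots,p_N)\le F(t(p_1),\dots,t(p_N)).
\end{equation}
For $\rho\ge1$, this follows from Lemma \ref{lm:large}. Let $\rho<1$. By continuity, assume that $0<p_i<1/2$. Let $U\in\mathbb F_2^N$ be independent of $X$, with law
\[
Q(u)=2^{-\rho\Phi}\,\pi(u)^{1/q}\,m(u+\C)^\rho,
\]
which is normalized by \eqref{eq:Phi}. Set $Y=X+U$. Given its coset $K$, the vector $U$ has law $\pi^{1/q}/m(K)$. Therefore
\begin{equation}\label{eq:tilt}
H(X\mid Y)=H(U\mid U+\C)=\E\log\frac{m(U+\C)}{\pi(U)^{1/q}}=\Phi+\frac1\rho D(Q\|\pi).
\end{equation}

Let $Y^*=X+U^*$, where the bits $U_i^*$ are independent of each other and of $(X,U)$, and have entropies $t(p_i)$. We exchange the two outputs one position at a time, as in the theory of more capable channels \cite{KM,Sasoglu}. Set $T_i=(Y_1,\dots,Y_{i-1},Y^*_{i+1},\dots,Y_N^*)$. Then
\begin{align*}
H(X\mid Y)-H(X\mid Y^*)
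&=\sum_i\big[I(X;Y_i^*\mid T_i)-I(X;Y_i\mid T_i)\big]\\
&\overset{\rm(a)}{\le}\sum_i\big[I(X_i;Y_i^*\mid T_i)-I(X_i;Y_i\mid T_i)\big]\\
&\overset{\rm(b)}{\le}\frac1\rho\sum_i\E\,D(P_{U_i\mid X_i,T_i}\|\pi_i)\\
&\overset{\rm(c)}{\le}\frac1\rho\sum_i\E\,D(P_{U_i\mid U_1,\dots,U_{i-1}}\|\pi_i)=\frac1\rho D(Q\|\pi).
\end{align*}
In (a) we use that $U_i^*$ is independent of $(X,T_i)$. Step (b) is Lemma \ref{lm:onebit}, applied for each value of $T_i$. Step (c) is convexity of the divergence: $(X_i,T_i)$ is a function of $(X,U^*,U_1,\dots,U_{i-1})$, and $(X,U^*)$ is independent of $U$. Together with \eqref{eq:tilt}, this proves \eqref{eq:bsc}.

For a general channel, condition on the moduli of the outputs. This gives i.i.d.\ crossover probabilities $p_i$, and \eqref{eq:bsc} yields
\[
2^{\rho H_\rho(\C,W)}=\E\,2^{\rho\Phi(p_1,\dots,p_N)}\le\E\,2^{\rho F(t(p_1),\dots,t(p_N))}.
\]
Let $t^*=1-E_0(\rho)/\rho$. By the definition of $E_0$, we have $\E\,2^{\rho t(p_i)}=2^{\rho t^*}$. Fix all variables but the $i$-th. By \eqref{eq:F}, there is $\sigma\in[0,1]$ with $F(t)\le F(t^*)+\sigma(t-t^*)$ for all $t$. Jensen's inequality gives
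\[
\E\,2^{\rho F(t(p_i))}\le2^{\rho F(t^*)}\big(\E\,2^{\rho(t(p_i)-t^*)}\big)^\sigma=2^{\rho F(t^*)}.
\]
Doing this for $i=1,\dots,N$, we obtain $H_\rho(\C,W)\le F(t^*,\dots,t^*)=H(\C,W^*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
For $t<1-R$, Fano's inequality gives $F(t,\dots,t)\le Nh(\Pb)=o(N)$. By \eqref{eq:F}, it follows that $F(t,\dots,t)\le N(t-1+R)_++o(N)$ for every $t$. Theorem \ref{th:compare} now gives
\[
\rho H_\rho(\C,W)\le N(\rho R-E_0(\rho))_++o(N).
\]
By \eqref{eq:markov}, this proves the upper bound in (a). It also proves (b), since $\rho R\ge E_0(\rho)$ for $\rho\ge\rho^*$.

Under the hypothesis of (c), $E(\lambda)=\Esp(R-\lambda)$. Let $\rho_0\ge0$ maximize $E_0(\rho)-\rho(R-\lambda)$, so that $\rho_0=0$ or $E_0'(\rho_0)=R-\lambda$. For every $\rho>\rho_0$ we have $E_0'(\rho)<R-\lambda$, and Lemma \ref{lm:sp} applies to any codes of limiting rate $R$. Letting $\rho\downarrow\rho_0$ proves (c).

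The lower bound in (a) is trivial if $\rho R\le E_0(\rho)$. Otherwise $\rho>\rho^*$, and $\lambda=R-E_0'(\rho)$ lies in $(\lambda^*,R)$. Then \eqref{eq:markov} and (c) give
$\liminf\frac1N\log\E[G^\rho]\ge\rho\lambda-\Esp(R-\lambda)=\rho R-E_0(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:list}]
By (F1), Theorem \ref{th:general} applies, and we may assume that $R<I(W)$. If $0<\rho<\rho^*$, then $W^*$ has capacity larger than $R$. By (F1) and Fano's inequality, $H(\C,W^*)\to0$. Hence $\E[G^\rho]\to1$ and $P_L\le(1+o(1))L^{-\rho}$, by Theorem \ref{th:compare} and \eqref{eq:markov}.

Set $k=\log L$. It remains to prove that $-\log P_L\le(\rho^*+o(1))k$ when $k/N\to\lambda\in[0,\lambda^*)$ and $k\ge N2^{-o(\sqrt n)}$. Let $\ell=\lceil\log(N/k)+n^{1/4}\rceil$, so that $\ell=o(\sqrt n)$ and $2^{n-\ell}=o(k)$. Every affine subspace of codimension $\ell$ supports a subcode equivalent to RM$(n-\ell,v_n-\ell)$. The rate of this subcode differs from that of RM$(n,v_n)$ by at most $\ell\max_j\binom{n-\ell}{j}2^{\ell-n}=o(1)$.

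Fix $\gamma\in(0,\lambda^*-\lambda)$, and take a union of parallel subspaces of this codimension, of total size $s\sim k/(\lambda^*-\gamma)$. This is possible because $\lambda<\lambda^*-\gamma$. The direct sum of the corresponding subcodes has dimension $j\sim Rs$, so
\[
(j-k)/s\to R-\lambda^*+\gamma=E_0'(\rho^*)+\gamma.
\]
Revealing the coset of this subcode that contains $X$ can only reduce $P_L$, and by symmetry it leaves the problem of decoding the subcode. Since $E_0(\rho^*)-\rho^*E_0'(\rho^*)=\rho^*\lambda^*$, Lemma \ref{lm:sp} gives
\[
-\log P_L\le(1+o(1))\,\frac{\rho^*\lambda^*k}{\lambda^*-\gamma}.
\]
Let $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Take $\kappa$ from Lemma \ref{lm:far}. Fix an integer $j\ge1$ with $2^{-\kappa2^{j-1}}\le z^{3/2}$, and set $w=2^{j-1}d$. By (F3) with $\ell=v_n-j-1$, there are $2^{n^{O(1)}}$ codewords of weight at most $2w$.

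Run the decoder of Lemma \ref{lm:far}. Then output the most likely codeword within distance $w$ of its estimate, breaking ties by a uniformly random order. Suppose that the first stage succeeds and the output is $X+c$ with $c\ne0$. Then $c$ has weight $|c|\le2w$, and $X+c$ is preferred to $X$. For a given $c$, the latter event has probability $P_2(|c|)$. Since the MAP decoders are optimal, (F2) gives
\[
\PB\le c_dP_2(d)+2^{n^{O(1)}}z^{3d/2},\qquad
\Pb\le\frac dN\,c_dP_2(d)+2^{n^{O(1)}}z^{3d/2}.
\]
Lemma \ref{lm:near} gives the matching lower bounds. Since $1\le c_d\le2^{n^{O(1)}}$, $P_2(d)=z^{d+o(d)}$ and $d=N^{1/2+o(1)}$, every remainder is at most $2^{-\Omega(d)}$ times the main term.
\end{proof}

\section{Proof of Lemmas and Extensions}\label{sec:proofs}

For $x>0$, define
\[
\psi(x)=\ln\cosh x,\qquad J(x)=x\tanh x,\qquad S(x)=\frac{\sinh2x}{2x},
\]
and extend $\psi$ to all real $x$ by the same formula. All three functions are increasing on $(0,\infty)$, and
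\begin{equation}\label{eq:elast}
\frac{d\ln\tanh x}{d\ln x}=\frac1{S(x)}.
\end{equation}
We need one elementary fact about them.

\begin{lemma}[A convex function]\label{lm:convex}
The function $\Lambda$ defined by $\Lambda(J(x))=\ln S(x)$ is increasing and convex.
\end{lemma}

\begin{proof}
With $t=2x$, we have
\[
\frac12\Lambda'(J(x))=\frac{(t\cosh t-\sinh t)(1+\cosh t)}{t\sinh t\,(\sinh t+t)}.
\]
The numerator and the denominator are power series in $t^{2j+1}$, $j\ge1$, with the positive coefficients
\[
a_j=\frac{2j+(2j-1)2^{2j-1}}{(2j+1)!},\qquad b_j=\frac{2j+2^{2j-1}}{(2j)!}.
\]
Such a quotient is increasing in $t$ if $a_j/b_j$ is increasing in $j$ \cite{BK}. Now
\[
1-\frac{a_j}{b_j}=\frac2{2j+1}\Big(1+\frac{2j(j-1)}{2j+2^{2j-1}}\Big).
\]
This equals $2/3$ for $j=1$ and $8/15$ for $j=2$. From $j=2$ on, each step multiplies $2j(j-1)$ by at most $3$ and $2j+2^{2j-1}$ by at least $3$. Hence the expression is decreasing.
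\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:onebit}]
We work in nats. Set $r=q/\rho$, so that $1/r+1/q=1$ and $r\ge2$. By continuity, assume that $(X,U)$ has full support. By symmetry, assume that $\theta=\E(-1)^X\ge0$. Define $b>0$ by $1-2p=\tanh qb$, and set $\tau=\tanh b$.

Let $\phi(y)=\int_0^y\artanh t\,dt$, which is the capacity of the BSC$(\frac{1-y}2)$. Let $y_*=\E(-1)^{U^*}$, which we may take to be positive. Then
\[
\phi(y_*)=(1-t(p))\ln2=\frac{\psi(qb)-q\psi(b)}\rho,\qquad
I(X;X+U^*)=\phi(y_*)-\phi(\theta y_*).
\]

\emph{Step 1: reduction to one variable.} For distributions $V,V_1,V_2$, Jensen's inequality gives
\[
D(V\|V_1)+\frac1\rho D(V\|V_2)\ge-r\ln\sum V_1^{1/r}V_2^{1/q}.
\]
Let $Y=X+U$, and define $x\in\mathbb R$ by $\E(-1)^Y=\tanh rx$. For each value of $\xi=(-1)^X$, apply the inequality with $V=P_{Y\mid X}$, with $V_1=P_Y$, and with $V_2$ the output law of the BSC$(p)$. Its right side is then
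\[
\psi(qb)/\rho+\psi(rx)-r\psi(b+\xi x).
\]
Let $a=a(x)=\artanh(\tau\tanh x)$. The addition formula for $\cosh$ gives $\psi(b+\xi x)=\psi(b)+\psi(x)+\xi a-\psi(a)$. Averaging over $\xi$, we find that the left side of the lemma is at least $\phi(y_*)-\Delta(\theta)$, where
\[
\Delta(\theta)=\sup_x\,[\theta A(x)-B(x)],\qquad A=ra,\qquad B=\psi(rx)-r\psi(x)+r\psi(a).
\]
Thus it suffices to prove that
\begin{equation}\label{eq:goal}
\Delta(\theta)\le\phi(\theta y_*),\qquad0\le\theta\le1.
\end{equation}

\emph{Step 2: the maximizer.} As $A$ is odd and increasing and $B$ is even, we may restrict to $x\ge0$. Write $\alpha=\tanh x$ and $\beta=\tanh(x/\rho)$, so that $\tanh rx=(\alpha+\beta)/(1+\alpha\beta)$. Using $a'=\tau(1-\alpha^2)/(1-\tau^2\alpha^2)$, we obtain $B'=\Theta A'$ with
\begin{equation}\label{eq:Theta}
\Theta(x)=\frac{\tau\alpha+\beta/\tau}{1+\alpha\beta}
=\frac{\tau^2+\beta/\alpha}{\tau\,(1+\beta/\alpha)}\,\tanh rx.
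\end{equation}
For $x<\rho b$ we have $\beta<\tau$, and the first form reads $\artanh\Theta=a+\artanh(\beta/\tau)$. Hence $\Theta$ increases from $0$ to $1$ on $[0,\rho b]$. For $x>\rho b$ we have $\Theta>1$, because $1-\Theta=(1-\tau\alpha)(1-\beta/\tau)/(1+\alpha\beta)$.

The supremum is therefore attained at the point $x\in[0,\rho b]$ with $\Theta(x)=\theta$, and $\Delta'(\theta)=A(x)$. At $x=0$ we get $\Delta(0)=0$. At $x=\rho b$ we have $rx=b+x=qb$, which gives $\Delta(1)=\phi(y_*)$. So \eqref{eq:goal} is an equality at both endpoints.

\emph{Step 3: a single crossing.} For $x\in(0,\rho b)$ and $\theta=\Theta(x)$, define $\omega>0$ by $J(\omega)=\Theta A$, and set $y=A/\omega$. Then $\theta y=\tanh\omega$, so $\Delta'(\theta)=y\artanh(\theta y)$. On the other hand, the derivative of $\phi(\theta y_*)$ is $y_*\artanh(\theta y_*)$. Hence the derivative of $\phi(\theta y_*)-\Delta(\theta)$ has the sign of $y_*-y$.

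We claim that $y$ is nondecreasing in $x$. Given the claim, the difference $\phi(\theta y_*)-\Delta(\theta)$ is first nondecreasing and then nonincreasing. It vanishes at both endpoints, so \eqref{eq:goal} follows.

\emph{Step 4: proof of the claim.} Write $\partial=d/d\ln x$. By \eqref{eq:elast} and the relation $\tanh a=\tau\tanh x$,
\[
\partial\ln a=S(a)/S(x).
\]
Since $\rho\le1$, \eqref{eq:elast} also shows that $\beta/\alpha$ is nonincreasing. The fraction in the second form of \eqref{eq:Theta} is increasing in $\beta/\alpha$. Therefore
\[
\partial\ln\Theta\le1/S(rx).
\]
Differentiating $J(\omega)=r\Theta a$ gives $(1+1/S(\omega))\,\partial\ln\omega=\partial\ln\Theta+\partial\ln a$. Hence
\[
\Big(1+\frac1{S(\omega)}\Big)\,\partial\ln y=\frac{\partial\ln a}{S(\omega)}-\partial\ln\Theta
\ge\frac{S(a)}{S(x)S(\omega)}-\frac1{S(rx)}.
\]
It remains to show that
\begin{equation}\label{eq:S}
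\ln S(\omega)-\ln S(a)\le\ln S(rx)-\ln S(x).
\end{equation}
From the definitions,
\[
J(\omega)-J(a)=\frac{\artanh(\tau\alpha)}\tau\Big(r\,\frac{\tau^2\alpha+\beta}{1+\alpha\beta}-\tau^2\alpha\Big).
\]
Hold $\alpha$ and $\beta$ fixed, and view the right side as a function of $\tau\in(0,1]$. Since $r\ge2>1+\alpha\beta$, both factors are positive and increasing. At $\tau=1$ their product is $J(rx)-J(x)$. Thus
\[
0\le J(\omega)-J(a)\le J(rx)-J(x),\qquad J(a)\le J(x).
\]
An increasing convex function gains at least as much over an interval that is longer and starts further to the right. Hence Lemma \ref{lm:convex} gives \eqref{eq:S}.
\end{proof}

We turn to the range $\rho\ge1$.

\begin{proof}[Proof of Lemma \ref{lm:large}]
Let $M(x)=\frac12\big((1+x)^q+(1-x)^q\big)$ for $x\in[0,1]$. For $x=\tanh b$, set $\beta=\tanh\rho b$. Then
\[
g(x):=\frac{d\ln M}{d\ln x}=\frac{qx\beta}{1+x\beta},\qquad
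\frac{d\ln g}{d\ln x}=\frac1{1+x\beta}\Big(1+\frac{S(b)}{S(\rho b)}\Big).
\]
The ratio $S(b)/S(\rho b)=\rho\sinh(2b)/\sinh(2\rho b)$ is nonincreasing, because $\rho\ge1$ and $t\coth t$ is increasing. So $g$ is a log-concave function of $\ln x$. The same then holds for its integral $\ln M$. It follows that
\begin{equation}\label{eq:M}
\ln M(\theta\tau)\cdot\ln M(1)\le\ln M(\theta)\cdot\ln M(\tau),\qquad\theta,\tau\in[0,1].
\end{equation}

Fix all crossover probabilities but $p=p_i$. Set $t=t(p)$, and define $\tau$ by
$\frac{1-\tau}2=p^{1/q}/(p^{1/q}+(1-p)^{1/q})$. Then $M(\tau)=2^{\rho(1-t)}=M(1)^{1-t}$. Let $e_i$ be the $i$-th unit vector. For a coset $K$, let $m_0(K)$ be the sum of $\prod_{j\ne i}\pi_j(u_j)^{1/q}$ over the $u\in K$ with $u_i=0$. Thus
\[
m(K)=(1-p)^{1/q}m_0(K)+p^{1/q}m_0(K+e_i).
\]
Write $m_0(K)=\mu_K(1\pm\theta_K)$ and $m_0(K+e_i)=\mu_K(1\mp\theta_K)$, with $\mu_K\ge0$ and $\theta_K\in[0,1]$. Averaging the terms $K$ and $K+e_i$ in \eqref{eq:Phi} gives
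\[
2^{\rho\Phi}=2^{\rho t}\sum_K\mu_K^q\,M(\theta_K\tau).
\]
By \eqref{eq:M} and H\"older's inequality,
\[
2^{\rho\Phi}\le2^{\rho t}\sum_K\mu_K^q\,M(\theta_K)^{1-t}
\le\Big(2^\rho\sum_K\mu_K^q\Big)^{t}\Big(\sum_K\mu_K^q\,M(\theta_K)\Big)^{1-t}.
\]
The last two bases are the values of $2^{\rho\Phi}$ at $p=1/2$ and at $p=0$. Hence $\Phi\le t\,\Phi|_{p=1/2}+(1-t)\,\Phi|_{p=0}$.

Apply this at every position. When all $p_i$ belong to $\{0,1/2\}$, the value of $\Phi$ is the dimension of the subcode supported on $\{i:p_i=1/2\}$. The resulting average is $F^{\rm e}(t(p_1),\dots,t(p_N))$.
\end{proof}

The next argument is the classical change of measure. We give it because the output alphabet may be infinite.

\begin{proof}[Proof of Lemma \ref{lm:sp}]
Let $g(y)=\frac12\sum_xW(y\mid x)^{1/q}$. Define a symmetric channel $V$ by the densities
\[
V(y\mid x)=2^{E_0(\rho)}\,W(y\mid x)^{1/q}g(y)^\rho .
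\]
Its capacity is $\E_V\log(W^{1/q}/g)=E_0'(\rho)$. Also, $\log(V/W)$ is integrable under $V$, with mean $D=E_0(\rho)-\rho E_0'(\rho)$.

Run the list decoder for $W$ on the channel $V$, and let $P$ be its error probability. Fano's inequality gives
\[
j-sE_0'(\rho)\le H(X\mid Y)\le1+\log L+Ps,
\]
so $P\ge\gamma-1/s$. Fix $\epsilon>0$. By the law of large numbers, the likelihood ratio of $V$ to $W$ over the whole block is at most $2^{s(D+\epsilon)}$, with probability $1-o(1)$ under $V$. Hence $P_L\ge(\gamma-o(1))2^{-s(D+\epsilon)}$ on $W$.
\end{proof}

To prove Lemma \ref{lm:far}, we form a list from a slightly degraded output and prune it with the remaining information. A step from lists to unique decoding also appears in \cite{AS}.

\begin{proof}[Proof of Lemma \ref{lm:far}]
Obtain $\tilde Y$ from $Y$ by replacing each symbol, independently with probability $\epsilon$, by a fresh sample from $\nu$. The channel from $X_i$ to $\tilde Y_i$ is BMS, with density $1+(-1)^x(1-\epsilon)\tilde y$. Fix $\epsilon>0$ so small that its capacity exceeds $R$. By Theorem \ref{th:list}(b) and \eqref{eq:markov}, there is $\rho\in(0,1]$ such that, for large $n$ and every $L$, a list of size $L$ computed from $\tilde Y$ misses $X$ with probability at most $2L^{-\rho}$.

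Given $(X,\tilde Y)$, the symbols $Y_i$ are independent. Given $X_i=x$ and $\tilde Y_i=\tilde y$, the density of $Y_i$ with respect to $(1-\epsilon)\delta_{\tilde y}+\epsilon\nu$ is
\[
f_x(y\mid\tilde y)=\frac{1+(-1)^xy}{1+(-1)^x(1-\epsilon)\tilde y}.
\]
The Bhattacharyya coefficient of $f_0$ and $f_1$ is
\[
\frac{(1-\epsilon)\sqrt{1-\tilde y^2}+\epsilon z}{\sqrt{1-(1-\epsilon)^2\tilde y^2}}\le1-\epsilon(1-z)=:\zeta<1.
\]
Indeed, the denominator lies between $(1-\epsilon)\sqrt{1-\tilde y^2}+\epsilon$ and $1$, by concavity of $\sqrt{1-y^2}$.

Output the member $x$ of the list that maximizes $\prod_if_{x_i}(Y_i\mid\tilde Y_i)$. Given $(X,\tilde Y)$, a member at distance more than $w$ from $X$ scores at least as high as $X$ with probability at most $\zeta^w$. Hence the output is at distance more than $w$ with probability at most $2L^{-\rho}+L\zeta^w$. For $L=\lceil\zeta^{-w/2}\rceil$ this is at most $4\zeta^{\rho w/2}$. Since $w\ge d\to\infty$, the lemma follows.
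\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:near}]
Let $\beta=\int W(y\mid0)^{2/3}W(y\mid1)^{1/3}d\nu$. The likelihood ratio $W(y\mid1)/W(y\mid0)$ is not constant, so Jensen's inequality gives $\beta<z^{2/3}$. Set $z_1=\beta^{3/2}$.

Write $W_x$ for the output density of the codeword $x$. If $c\ne c'$ are codewords of weight $d$, the union of their supports has size at least $3d/2$, since $|c+c'|\ge d$. Hence
\begin{equation}\label{eq:three}
\int\min(W_x,W_{x+c},W_{x+c'})\le\int(W_xW_{x+c}W_{x+c'})^{1/3}\le z_1^d.
\end{equation}

Let $\mathcal A$ be a set of codewords of weight $d$. Suppose that we are given sets of outputs $\mathcal E_x$, $x\in\C$, such that $\mathcal E_x\cup\mathcal E_{x+c}$ is the whole output space whenever $c\in\mathcal A$. Bonferroni's inequality, applied to level sets, gives the pointwise bound
\[
W_x\ge\max_{c\in\mathcal A}\min(W_x,W_{x+c})\ge\sum_{c\in\mathcal A}\min(W_x,W_{x+c})-\sum_{\{c,c'\}\subseteq\mathcal A}\min(W_x,W_{x+c},W_{x+c'}),
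\]
where the last sum is over pairs of distinct codewords. Integrate over $\mathcal E_x$ and average over $x$. For each $c$, pair $x$ with $x+c$ and use $\int\min(W_x,W_{x+c})=2P_2(d)$. With \eqref{eq:three}, we obtain
\[
\frac1{|\C|}\sum_x\int_{\mathcal E_x}W_x\ge|\mathcal A|\,P_2(d)-c_d^2z_1^d.
\]

For $\PB$, let $\mathcal A$ contain all codewords of weight $d$, and let $\mathcal E_x$ be the set on which the decoder does not output $x$. For bit $i$, let $\mathcal A$ contain those with a one in position $i$, and let $\mathcal E_x$ be the set on which the estimate of this bit differs from $x_i$. The average of $|\mathcal A|$ over $i$ is $dc_d/N$, which gives the bound on $\Pb$.
\end{proof}

We end this section with three extensions.

\begin{remark}[Optimal subcodes of RM codes]
Let $R'$ be at least the critical rate $E_0'(1)$ and below $I(W)$, and write $R'=E_0'(\rho)$ with $\rho\in(0,1]$. At this rate, the best exponent of $\PB$ over all codes is $\Esp(R')$ \cite{Gallager}. Then RM codes of limiting rate $R\in(R',1)$ contain linear subcodes of limiting rate $R'$ with this exponent if and only if $R\ge E_0(\rho)/\rho$. This threshold is strictly below capacity.

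To see this, consider subcodes of index $L$, with $\frac1N\log L\to\lambda=R-R'$. Decoding each coset of a subcode gives a list decoder, so the subcode has block error probability at least $P_L$. If $R<E_0(\rho)/\rho$, then $\rho<\rho^*$, and Theorem \ref{th:list} bounds the exponent by $E(\lambda)<\Esp(R')$. Conversely, a uniformly random subcode has average block error probability at most $\E\min(1,G/L)\le L^{-\rho}\E[G^\rho]$. If $R\ge E_0(\rho)/\rho$, then by Theorem \ref{th:general}(a) this has exponent $E_0(\rho)-\rho R'=\Esp(R')$.
\end{remark}

\begin{remark}[R\'enyi entropy of syndromes]
Let $q>1$. Let $U$ have i.i.d.\ bits of R\'enyi entropy $t$ of order $q$, and let $U^*$ have i.i.d.\ bits of Shannon entropy $t$. Then, for every binary matrix $\mathsf H$, the R\'enyi entropy of order $q$ of $\mathsf HU$ is at least the Shannon entropy of $\mathsf HU^*$. This is \eqref{eq:bsc} for the kernel of $\mathsf H$, with the law of $U$ proportional to $\pi^{1/q}$: both sides of \eqref{eq:bsc} equal $Nt$ minus the respective syndrome entropy.

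For the codes of Theorem \ref{th:general}, and in particular for RM codes, the R\'enyi entropy of the syndrome is therefore $N\min(t,1-R)+o(N)$ for every real $q>1$. Orders $q\ge2$ were accessible through \cite{Sam,AHO}; see \cite{PB}.
\end{remark}

\begin{remark}[Smaller lists]\label{rmk:small}
In the setting of Theorem \ref{th:exact}, the exponent is determined up to a factor $O(n^2)$ for every $L\le|\C|/2$. Let $K_m$ be the dimension of the subcode supported on a subspace of dimension $m$, and let $m$ be minimal with $K_m\ge\log(2L)$. Then
\[
\Omega(2^m/n^2)\le-\log P_L\le O(2^m).
\]
For the upper bound, note that the two output laws of $W$ share a component of positive mass. With probability $2^{-O(2^m)}$, all outputs on the subspace come from this component, and the decoder then fails with probability at least $1/2$.

For the lower bound, let $m'=m-1-\lceil\log(2cn^2)\rceil$, with $c$ as in (F3). If $m'\le n-v_n$, then $2^m/n^2=O(d)$ and Theorem \ref{th:exact} suffices. Otherwise, $K_{m-1}=\Omega(n^5)$. Since $K_{i+1}\ge2K_i$ for all $i$, (F3) bounds the logarithm of the number of codewords of weight at most $w=2^{m'-1}$ by
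\[
cn^4+cn^2K_{m'}\le cn^4+K_{m-1}/2\le K_{m-1}-1<\log L.
\]
Listing all codewords within distance $w$ of the estimate of Lemma \ref{lm:far} gives $P_L\le2^{-\kappa w}$.
\end{remark}

\section{Conclusions}\label{sec:concl}

For binary linear codes, the equivocation on the BSC bounds the R\'enyi equivocation of every order in $(0,1)$ on every BMS channel, and the comparison loses nothing in rate. Any proof that a family of linear codes of constant rate achieves capacity on the BSC under bit-MAP decoding therefore also proves that it meets the sphere-packing exponent for sufficiently large lists. For RM codes of constant rate below capacity, we obtained the exact error exponent whenever $N2^{-o(\sqrt n)}\le\log L\le(R-\Omega(1))N$, and the exact asymptotics of $\PB$ and $\Pb$.

We have not determined the exponent for the list sizes in between, where Remark \ref{rmk:small} leaves a factor $O(\log^2N)$. Our results also concern a fixed channel and a fixed limiting rate. They do not bound the speed at which RM codes approach capacity.

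\end{document}
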